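# A SHORT PROOF OF THE SUPERRESOLUTION RATE IN PROKHOROV METRIC

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $c$ be the $\Phi$-moment of a finitely supported probability measure $\sigma$ on a compact set. Suppose that $\Phi$ is an $\omega$-Hölderian pointwise $T$-system at $c$, and that a nonnegative $(1,\Phi)$-polynomial vanishes exactly at the atoms and grows at least like the $\theta$-th power of the distance to them. Doukhan and Gamboa proved that every probability measure whose $\Phi$-moment is within $\epsilon$ of $c$ lies at Prokhorov distance $O(\epsilon^{\omega/(\theta+1)})$ from $\sigma$. We obtain their theorem by integrating one pointwise inequality. The same proof gives the exponent $\min(1/(\theta+1),\omega/\theta)$, which is larger when $\omega<1$ and is best possible for all $0<\omega\le\min(1,\theta)$.

*Key words and phrases:* moment problem, superresolution, $T$-systems, Prokhorov radius.

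## 1. Introduction.

Let $U\subset\mathbb R^m$ be compact, let $\Phi:U\to\mathbb R^k$ be continuous, and let $\sigma$ belong to the set $\mathbb P(U)$ of probability measures on $U$. If $c=\int\Phi\,d\sigma$ is only known up to an error $\epsilon$, then $\sigma$ cannot be told apart from the other members of

$$\mathcal S(c,\epsilon):=\Big\{\mu\in\mathbb P(U):\Big\|\int\Phi\,d\mu-c\Big\|\le\epsilon\Big\}.$$

Superresolution occurs when $\mathcal S(c,0)=\{\sigma\}$, and $c$ is then called *strongly determined*. Its stability is measured by the *Prokhorov radius* $\pi_\epsilon:=\sup_{\mu\in\mathcal S(c,\epsilon)}\pi(\mu,\sigma)$. Here

$$\pi(\mu,\sigma):=\inf\{\eta>0:\ \mu(A)\le\sigma(A^\eta)+\eta\ \text{ for all closed }A\subset U\}$$

is the Prokhorov metric, and $A^\eta$ is the set of points of $U$ at distance less than $\eta$ from $A$.

In [1], Anastassiou found the order $\epsilon^{1/3}$ for a Dirac mass and $\Phi(x)=(x,x^2)$. Doukhan and Gamboa [4] treated finitely many atoms. Their main theorem [4, Theorem 3.7] gives $\pi_\epsilon=O(\epsilon^{\omega/(\theta+1)})$ for an $\omega$-Hölderian pointwise $T$-system with a $\theta$-strongly concentrated polynomial (these terms are recalled in Section 2). Their proof splits a level set of the polynomial into clusters, estimates the mass of $\mu$ in each cluster, and goes from $\mu$ to $\sigma$ through two auxiliary measures, using three properties of $\pi$. We have not found another proof of this theorem in the literature.

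The proof given here needs no clusters, no auxiliary measures and no estimate of the individual masses. We majorize the indicator of the set $A$ in the definition of $\pi$, and integrate. Under the same assumptions, this gives

$$\pi_\epsilon=O(\epsilon^\gamma),\qquad \gamma:=\min\Big(\frac1{\theta+1},\frac\omega\theta\Big)\ \ge\ \frac{\omega}{\theta+1}.\tag{1}$$

The last inequality is strict when $\omega<1$. The closing remark of [4] suspected that the upper bound was not sharp in that case.

The ingredients are known. Polynomial majorants of indicators go back to Chebyshev, Markov and Stieltjes (see [8], and [10] for a recent use of polynomial majorization). Absorbing the distant points into a power of the distance is Korovkin's device, made quantitative by Shisha and Mond [9]. Integrating the nonnegative polynomial is already the first step in [4]. In [2], [3] and [6], such a polynomial bounds a second moment of the distance to the atoms, and interpolating polynomials control the masses. Related bounds for generalized Wasserstein distances, under other assumptions, appear in [5] and [7]. Our contribution is to combine these ideas in the single inequality (6), which bounds the Prokhorov distance directly.

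Section 2 contains the assumptions and a moment inequality, and Section 3 proves (1). Section 4, which the proof of (1) does not use, deals with lower bounds. There we show that $\gamma$ is optimal for $\omega\le\theta$. We also recover the exact order $\epsilon^{1/3}$ of [4, Corollary 4.2] for $C^2$ systems with an interior atom and quadratic growth at every atom. An example shows that, for atoms on $\partial U$, the full rank condition stated in that corollary is not enough when $m=2$.

## 2. Concentration near the support.

**2.1. *Assumptions and notations.*** A *polynomial* is a function $q=b+\langle\beta,\Phi\rangle$ with $b\in\mathbb R$ and $\beta\in\mathbb R^k$. For such a function,

$$\int q\,d\mu\le\int q\,d\sigma+\|\beta\|\epsilon\qquad\text{for all }\mu\in\mathcal S(c,\epsilon).\tag{2}$$

Following [4], $\Phi$ is a *pointwise $T$-system at $c$* if:

1) $c=\int\Phi\,d\sigma$, where $\sigma=\sum_{j=1}^lp_j\delta_{x_j}\in\mathbb P(U)$, the $x_j$ are distinct and the $p_j$ are positive;

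2) some polynomial $g_\alpha=1+\langle\alpha,\Phi\rangle$ is nonnegative on $U$ and has zero set $Z:=\{x_1,\dots,x_l\}$;

3) the vectors $(1,\Phi(x_j))$, $1\le j\le l$, are linearly independent.

Condition 3) says exactly that every real function on $Z$ is the restriction of a polynomial.

Put $d(x):=\min_{z\in Z}\|x-z\|$. The polynomial $g_\alpha$ is *$\theta$-strongly concentrated* ($\theta>0$) if there are $C_0,t_0>0$ such that

$$g_\alpha(x)\le t\ \Longrightarrow\ d(x)\le C_0t^{1/\theta}\qquad(x\in U,\ 0<t\le t_0).$$

Finally, $\Phi$ is *$\omega$-Hölderian at $Z$* ($0<\omega\le1$) if, for some $H$,

$$\|\Phi(x)-\Phi(z)\|\le H\|x-z\|^\omega\qquad(x\in U,\ z\in Z).\tag{3}$$

Since $\Phi$ is bounded, this holds whenever $\Phi$ is $\omega$-Hölderian near $Z$. The other standing assumptions of [4] (nonempty interior, the pseudo-Haar property, $l\le k$) are not needed, although the examples of Section 4 satisfy them.

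**2.2. *A moment inequality.***

LEMMA 2.1. *Assume 1) and 2), with $g_\alpha$ $\theta$-strongly concentrated. Set $K:=\max\big(C_0^\theta,(\operatorname{diam}U)^\theta/t_0\big)$ and $M:=K\|\alpha\|$. Then*

$$\int d^\theta\,d\mu\le M\epsilon\qquad\text{for all }\mu\in\mathcal S(c,\epsilon).\tag{4}$$

PROOF OF LEMMA 2.1. We have $d^\theta\le Kg_\alpha$ on $U$. Indeed, both sides vanish on $Z$; if $0<g_\alpha(x)\le t_0$, take $t=g_\alpha(x)$ in the definition; and if $g_\alpha(x)>t_0$, use $d(x)\le\operatorname{diam}U$. Since $\int g_\alpha\,d\sigma=0$, (2) gives the result. ∎

Conversely, any bound $d^\theta\le Kg_\alpha$ clearly implies $\theta$-strong concentration.

## 3. Upper bounds for the Prokhorov radius.

THEOREM 3.1. *Let $\Phi$ be a pointwise $T$-system at $c$, $\omega$-Hölderian at $Z$, and let $g_\alpha$ be $\theta$-strongly concentrated. Then $c$ is strongly determined, and there is $a>0$ such that*

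$$\pi_\epsilon\le a\,\epsilon^{\min\left(\frac1{\theta+1},\frac\omega\theta\right)}\le a\,\epsilon^{\frac\omega{\theta+1}}\qquad(0<\epsilon\le1).\tag{5}$$

PROOF OF THEOREM 3.1. We may assume $\omega\le\theta$: replacing $\omega$ by $\min(\omega,\theta)$ leaves $\gamma$ unchanged, and preserves (3) with another $H$ because $U$ is bounded. By 3), each of the $2^l$ functions $Z\to\{0,1\}$ extends to a polynomial $b+\langle\beta,\Phi\rangle$. Fix these extensions, and let $B$ be the largest of the norms $\|\beta\|$.

Let $\mu\in\mathcal S(c,\epsilon)$, let $A\subset U$ be closed, and put $r:=(M\epsilon)^{1/(\theta+1)}$. Let $q$ be the chosen polynomial that agrees with $\mathbf 1_{A^r}$ on $Z$, so that $\int q\,d\sigma=\sigma(A^r)$. If $x\in U$ and $z$ is a point of $Z$ nearest to $x$, then

$$\mathbf 1_A(x)\ \le\ q(z)+\frac{d(x)^\theta}{r^\theta}\ \le\ q(x)+BH\,d(x)^\omega+\frac{d(x)^\theta}{r^\theta}.\tag{6}$$

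The first inequality holds because $q(z)\ge0$ and, when $x\in A$, either $z\in A^r$ or $d(x)\ge r$. The second follows from (3).

Integrate the outer terms of (6) with respect to $\mu$. By (2), (4) and Jensen's inequality $\int d^\omega d\mu\le(\int d^\theta d\mu)^{\omega/\theta}$,

$$\mu(A)\le\sigma(A^r)+\eta,\qquad\text{where }\ \eta:=B\epsilon+BH(M\epsilon)^{\omega/\theta}+r.$$

Since $\eta\ge r$ and $\eta$ does not depend on $A$, we get $\pi(\mu,\sigma)\le\eta$. Hence

$$\pi_\epsilon\le(M\epsilon)^{\frac1{\theta+1}}+BH(M\epsilon)^{\frac\omega\theta}+B\epsilon,\tag{7}$$

which gives (5). Letting $\epsilon\to0$ shows that $\mathcal S(c,0)=\{\sigma\}$. ∎

REMARKS. 1) For $\omega\le\theta$, the bound (7) holds for every $\epsilon>0$, with explicit constants. The proof in [4] needs $\epsilon$ below a threshold obtained by compactness.

2) If $\sigma$ is a Dirac mass, the extensions may be taken constant. Then $B=0$, (3) is not used, and $\pi_\epsilon\le(M\epsilon)^{1/(\theta+1)}$. This contains [4, Corollary 3.8].

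3) The positivity of the $p_j$ was not used, so $Z$ may be larger than the support of $\sigma$. This covers [4, Corollary 3.9]. Indeed, for a $T$-system on $[0,1]$, a nonnegative $g_\alpha$ with $1+\langle\alpha,c\rangle=0$ has at most $k$ zeros, they carry $\sigma$, and they satisfy 3).

## 4. Lower bounds for the Prokhorov radius.

We shall use the following observation, valid for $r>0$:

$$\mu(\{d\ge r\})\ge r\ \Longrightarrow\ \pi(\mu,\sigma)\ge r.\tag{8}$$

Indeed, the closed set $A=\{d\ge r\}$ satisfies $\sigma(A^\eta)+\eta=\eta<\mu(A)$ for every $\eta<r$.

**4.1. *Exact rates.*** The next result is [4, Theorem 4.1], and the three-point perturbation comes from there. We take the displaced mass from $x_1$ alone, which keeps the moments under control when there are several atoms.

THEOREM 4.1. *Assume 1), with $x_1$ in the interior of $U$. Suppose that, for some $L,\tau>0$ and all small $u\in\mathbb R^m$,*

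$$\|\Phi(x_1+u)+\Phi(x_1-u)-2\Phi(x_1)\|\le2L\|u\|^\tau.$$

*Then $\pi_\epsilon\ge(\epsilon/L)^{1/(\tau+1)}$ for all small $\epsilon$.*

COROLLARY 4.2. *Let $\Phi$ be $C^2$ near $U$ and a pointwise $T$-system at $c$, with at least one atom in the interior of $U$. Assume that:*

a) *$D^2g_\alpha$ is nonsingular at each interior atom;*

b) *for each atom $z\in\partial U$ there is $\kappa>0$ such that $g_\alpha(x)\ge\kappa\|x-z\|^2$ for $x\in U$ near $z$.*

*Then, for some $a>0$ and all small $\epsilon$, we have $a^{-1}\epsilon^{1/3}\le\pi_\epsilon\le a\,\epsilon^{1/3}$.*

COROLLARY 4.3. *Under the assumptions of Theorem 3.1 with $\theta=\omega$, suppose that some atom is in the interior of $U$. Then, for some $a>0$ and all small $\epsilon$, we have $a^{-1}\epsilon^{1/(\omega+1)}\le\pi_\epsilon\le a\,\epsilon^{1/(\omega+1)}$.*

In [4, Corollary 4.3] this order is obtained for a single atom.

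PROOF OF THEOREM 4.1. Put $r:=(\epsilon/L)^{1/(\tau+1)}$ and $x^\pm:=x_1\pm re$, where $e$ is a unit vector. For small $\epsilon$ we have $x^\pm\in U$, $d(x^\pm)=r$ and $r\le p_1$. Then

$$\mu:=\sigma+\tfrac r2\big(\delta_{x^+}+\delta_{x^-}-2\delta_{x_1}\big)$$

is a probability measure whose moment is within $Lr^{\tau+1}=\epsilon$ of $c$. Apply (8). ∎

PROOF OF THE COROLLARIES. In Corollary 4.2, an interior atom is a local minimum of $g_\alpha$. So the gradient vanishes there, and the Hessian is positive definite by a). By Taylor's formula and b), $d^2/g_\alpha$ is bounded on a punctured neighborhood of $Z$ in $U$, hence on $U\setminus Z$ by compactness. Theorem 3.1 therefore applies with $(\omega,\theta)=(1,2)$, and Theorem 4.1 with $\tau=2$.

For Corollary 4.3, use Theorem 3.1, and Theorem 4.1 with $\tau=\omega$, whose hypothesis follows from (3). ∎

EXAMPLE AND REMARK. 1) In place of b), [4, Corollary 4.2] only asks that $D^2g_\alpha(z)$ have full rank. For $m=1$ this implies b), since Taylor's formula gives $|g_\alpha(x)|\ge\kappa|x-z|^2$ near $z$ whether or not $g_\alpha'(z)$ vanishes. Condition b) also holds if $U$ is convex and $D^2g_\alpha(z)$ is positive definite, since then $Dg_\alpha(z)(x-z)\ge0$ on $U$.

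2) In general, full rank is not enough. On $U=[0,1]^2$, take

$$g(s,t):=(st+s^4+t^4)\big((s-\tfrac12)^2+(t-\tfrac12)^2\big),\qquad\Phi:=(g-1,\ t),$$

and $\sigma:=\frac12(\delta_{(0,0)}+\delta_{(1/2,1/2)})$. Conditions 1)–3) hold with $g_\alpha=g$. The Hessians at the two atoms are $\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\frac34I$, both of full rank. For $0<r\le\frac12$, moving mass $r$ from $(0,0)$ to $(r,0)$ changes the moment by $rg(r,0)\le r^5$. By (8), $\pi_\epsilon\ge\epsilon^{1/5}$ for $\epsilon\le2^{-5}$, so the bound $O(\epsilon^{1/3})$ fails. This does not affect [4, Theorem 3.7], since $g$ is not $2$-strongly concentrated.

**4.2. *Optimality of the exponent.*** The assumptions of Theorem 3.1 give $d^\theta\le Kg_\alpha\le MHd^\omega$. They therefore force $\omega\le\theta$, unless every atom is an isolated point of $U$.

THEOREM 4.4. *Let $0<\omega\le\min(1,\theta)$. There is an $\omega$-Hölderian system on $[0,1]$ that satisfies the assumptions of Theorem 3.1 and for which, for all small $\epsilon$,*

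$$\pi_\epsilon\ge\max\Big(\epsilon^{\frac1{\theta+1}},\ \tfrac12\epsilon^{\frac\omega\theta}\Big).$$

PROOF OF THEOREM 4.4. Take $g(x):=(x(1-x))^\theta$, $\Phi(x):=(g(x)-1,\ x^\omega)$ and $\sigma:=\frac12(\delta_0+\delta_1)$. Then $\Phi$ is $\omega$-Hölderian, conditions 1)–3) hold with $g_\alpha=g$, and $d^\theta\le2^\theta g$. For $s,w\in(0,\frac12]$, the probability measure

$$\mu:=\sigma+w\big(\delta_s-(1-s^\omega)\delta_0-s^\omega\delta_1\big)$$

has moment $c+(wg(s),0)$. It therefore lies in $\mathcal S(c,\epsilon)$ whenever $ws^\theta\le\epsilon$.

The choice $w=s=\epsilon^{1/(\theta+1)}$ gives the first bound, by (8). For the second, choose $w=\frac12$, $s=\epsilon^{1/\theta}$ and $A=[0,\frac12]$. Then $\mu(A)=\frac12+\frac12s^\omega$, while $\sigma(A^\eta)=\frac12$ for $\eta\le\frac12$. Hence $\pi(\mu,\sigma)\ge\frac12s^\omega$. ∎
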